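\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Strongly Convex Sparse Recovery Beyond the Donoho--Tanner Threshold: A Sharp Phase Transition for Signals of High Dynamic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex penalties are used in compressed sensing to save measurements, while the Elastic Net is used for the stability that comes with strong convexity. This work shows that one program can deliver both for signals of high dynamic range, namely the $s$-sparse vectors in $\R^n$ whose sorted magnitudes halve at least once every $q$ entries. We introduce the truncated difference-of-convex Elastic Net (TDCEN), whose penalty is explicit, symmetric, and independent of the sensing matrix. Fix $\eta\in(0,1)$, assume that $s/q$ exceeds a sufficiently large power of $2\ln(en/s)$, and put $m_*=s+2s\ln(en/s)/\ln(s/q)$. Given $(1+\eta)m_*$ Gaussian measurements, with high probability TDCEN is strongly convex, recovers all these signals exactly, and has a globally Lipschitz solution map. Moreover, the DC algorithm halves its error at every step from any starting point. The threshold is sharp. Given $(1-\eta)m_*$ Gaussian measurements, with probability at least $1-\eta$ no symmetric penalty makes least squares both strongly convex and exact on these signals, and no matrix of any kind allows this with $m_*/6$ rows. Symmetric convex penalties need $(2-o(1))s\ln(n/s)$ Gaussian measurements for the same signals as $n/s\to\infty$, so the saving is an unbounded factor. When $s$ is proportional to $n$, a random rescaling of the columns lets a strongly convex program recover any fixed $s$-sparse signal, with high probability, from $(1+\eta)s$ measurements.
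\end{abstract}

\section{Introduction}

Compressed sensing seeks an $s$-sparse vector $\bar x\in\R^n$ from $m<n$ measurements $b=A\bar x$. For a fixed signal, $\ell_0$ minimization succeeds with $s+1$ generic measurements, but it is a combinatorial problem. Basis Pursuit (BP), which minimizes $\|x\|_1$ subject to $Ax=b$, is convex and stable~\cite{crt}. Its cost is a logarithmic factor: for Gaussian $A$ it needs about $2s\ln(n/s)$ measurements when $s\ll n$, which is the Donoho--Tanner threshold~\cite{dt}. Other convex penalties offer little help. The $\ell_1$ norm is the best sorted $\ell_1$ norm at low noise~\cite{wwm}, and Celentano and Montanari~\cite{cm} proved barriers for a broad class of symmetric convex penalties.

Separable nonconvex measures, such as SCAD~\cite{fanli} and the minimax concave penalty~\cite{zhang}, reduce the bias of $\ell_1$ but give up convexity of the underdetermined problem. Provable improvements on BP typically come from multistage or iterative procedures. Two-step reweighting improves the threshold for suitable amplitude distributions~\cite{kxah}. Greedy pursuit benefits from rapidly decaying magnitudes~\cite{dw}. Message passing with spatially coupled matrices and a known prior reaches the information-theoretic limit~\cite{djm}.

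Nonseparable measures fall into two main families. The ratio type is represented by $\ell_1/\ell_2$, which has been observed to work especially well on signals of high dynamic range~\cite{wyrl}. The difference type includes $\ell_1-\ell_2$~\cite{ylhx}, its truncated version~\cite{mlh}, and $\ell_1^2-\eta\ell_2^2$~\cite{yh2}. Yu and Huang~\cite{yh} added a ridge term to $\ell_1-\alpha\ell_2$ to obtain the difference-of-convex Elastic Net (DCEN). Their aim was to keep the recovery power of a nonconvex measure together with the stability of the Elastic Net~\cite{zh}. However, their recovery theorems concern global minimizers, their algorithmic theorems concern stationary points, and neither establishes a saving of measurements over BP.

The stability of the Elastic Net comes from the strong convexity of its objective. The aim of~\cite{yh} therefore raises a precise question: \emph{can a nonconvex penalty save measurements while the whole objective stays strongly convex, and if so, how many?} Convexity-preserving nonconvex penalties are known, notably the generalized minimax-concave penalty of Selesnick~\cite{sel}. Its concave part is a function of $Ax$, however. Each of its minimizers is thus a BP solution for its own fitted value, and it cannot be exact at a signal that is not a BP solution. Quadratic envelopes~\cite{cgo} give unbiased recovery, but the resulting objective is in general nonconvex.

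We answer the question for signals of high dynamic range. Let $x_{[1]}\ge x_{[2]}\ge\cdots$ be the sorted magnitudes of $x$, with $x_{[i]}=0$ for $i>n$, and let $\Sigma_s$ be the set of $s$-sparse vectors. For integers $1\le q\le s<n$, put
\begin{equation}\label{eq:class}
\Sigma_{s,q}=\bigl\{x\in\Sigma_s:\ x_{[i+q]}\le\tfrac12x_{[i]}\ \text{for all } i\bigr\}.
\end{equation}
The support, the signs and the scale of such a signal are unrestricted. Throughout, we write
\begin{equation}\label{eq:par}
D=\frac sq,\qquad L=\ln\frac{en}{s},\qquad \Lambda=\ln\frac{en}{q},\qquad p=\frac{2\Lambda}{2\Lambda-1}\in(1,2),\qquad \beta=\frac14q^{1-2/p}.
\end{equation}
Let $x_{>j}$ denote $x$ with its $j$ largest entries in magnitude set to zero. The proposed model, TDCEN, is
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\ \cH(x)=\frac12\|Ax-b\|_2^2+\lambda r(x),\qquad
r(x)=\frac12\max_{0\le j\le s}\Bigl(\beta\|x_{>j}\|_p^2-\|x_{>j}\|_2^2\Bigr).
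\end{equation}
The penalty $r$ is \emph{symmetric}, that is, invariant under permutations and sign changes of the coordinates. It does not involve $A$ or $b$, and one sort suffices to evaluate it. It relates to earlier measures as follows:
\begin{itemize}
\item the term $j=0$ with $p=1$ is a multiple of the measure $\ell_1^2-\eta\ell_2^2$ of~\cite{yh2};
\item each term $j>0$ is a squared analogue of truncated $\ell_1-\ell_2$~\cite{mlh};
\item $2r(x)+\|x\|_2^2$ is a squared norm that acts as a ridge penalty on the large entries and nearly as a multiple of $\ell_1^2$ on the rest.
\end{itemize}
The new ingredient is the \emph{maximum} over truncation levels. It equals a maximum over all small index sets, and maxima preserve convexity.

For $D>1$ define
\begin{equation}\label{eq:mstar}
m_*=s+\frac{2s\ln(en/s)}{\ln(s/q)}.
\end{equation}
Our contributions are listed below. In (ii) and (iii), $\eta\in(0,1)$ is fixed and $D\ge(2L)^{C_\eta}$, where $C_\eta$ depends only on $\eta$.
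\begin{enumerate}
\item[(i)] Under a deterministic condition on $A$ and for small enough $\lambda$, TDCEN is strongly convex, exact on $\Sigma_{s,q}$, and globally Lipschitz in $b$ (Theorem~\ref{thm:det}). The DC algorithm (DCA) then converges to the global minimizer at rate $1/2$ (Theorem~\ref{thm:dca}). The condition allows any restricted isometry constant $\delta_{2s}\le1-700\Lambda/D$.
\item[(ii)] Gaussian matrices with $m\ge(1+\eta)m_*$ satisfy this condition with high probability (Theorem~\ref{thm:gauss}).
\item[(iii)] For Gaussian matrices with $m\le(1-\eta)m_*$, with probability at least $1-\eta$, no symmetric penalty makes least squares strongly convex and exact on $\Sigma_{s,q}$. The penalty may be chosen after seeing $A$, and the modulus of convexity may be arbitrarily small. For $m\le m_*/6$ the same holds for every matrix (Theorem~\ref{thm:lower}).
\item[(iv)] For $s$ proportional to $n$ and a Gaussian matrix with randomly rescaled columns, a strongly convex program recovers any fixed $s$-sparse signal from $(1+\eta)s$ measurements with high probability (Corollary~\ref{cor:any}).
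\end{enumerate}
For example, if $s=\sqrt n$ and $q=1$, the threshold is $(3+o(1))s$. Every symmetric convex penalty needs at least $(1-o(1))s\ln n$ Gaussian measurements for the same signals (Proposition~\ref{prop:cvx}). The Donoho--Tanner barrier thus comes from convexity of the penalty, and convexity of the program does not impose it. To our knowledge, no convex program with a symmetric, matrix-independent penalty was previously known to improve on the order $s\ln(n/s)$.

Section~\ref{sec:rec} establishes the recovery properties of TDCEN. Section~\ref{sec:opt} proves the lower bounds. Section~\ref{sec:dca} treats DCA, and Section~\ref{sec:con} concludes.

\section{Recovery Properties of TDCEN}\label{sec:rec}

\subsection{Exact and stable recovery}

For $J\subseteq\{1,\dots,n\}$, let $r_J(x)=\frac12(\beta\|x_{J^c}\|_p^2-\|x_{J^c}\|_2^2)$. For a function $f$, write $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. We start with three properties of the penalty.

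\begin{lemma}\label{lem:pen}
The following statements hold:
\begin{enumerate}
\item[(a)] $r(x)=\max_{|J|\le s}r_J(x)$ for all $x$;
\item[(b)] $r(x)=0$ for all $x\in\Sigma_{s,q}$;
\item[(c)] $\Delta_hr_J(x)\ge\|h_{J^c}\|_1^2/(8eq\Lambda)-\|h\|_2^2$ for all $x$, $h$ and $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality $\le$ is clear. For the converse, fix $x$ and $J$ with $|J|\le s$. Let $c+\mu u$ be the tangent line of the convex function $u\mapsto\beta u^{2/p}$ at $u=\|x_{J^c}\|_p^p$, so that $\mu\ge0$. For every $J'$,
\begin{equation}\label{eq:tangent}
2r_{J'}(x)\ge c+\sum_{i\notin J'}\bigl(\mu|x_i|^p-x_i^2\bigr),
\end{equation}
with equality at $J'=J$. Put $t_0=\mu^{1/(2-p)}$. The function $\mu t^p-t^2$ is nonnegative on $[0,t_0]$, and it is negative and decreasing on $(t_0,\infty)$. Among sets with $|J'|\le s$, the right side of \eqref{eq:tangent} is therefore largest when $J'$ indexes the $j$ largest entries, where $j=\min(s,\#\{i:|x_i|>t_0\})$. For this set, $r(x)\ge r_{J'}(x)\ge r_J(x)$.

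(b) Each $y=x_{>j}$ satisfies $y_{[i+q]}\le y_{[i]}/2$. Split the sorted entries of $y$ into blocks of length $q$. The $\ell_p$ norm of each block is at most half that of the previous one, and the first is at most $q^{1/p-1/2}\|y\|_2$. Hence $\|y\|_p\le2q^{1/p-1/2}\|y\|_2$, that is, $\beta\|y\|_p^2\le\|y\|_2^2$. All terms of the maximum in \eqref{eq:model} are thus nonpositive, and the term $j=s$ is zero.

(c) The uniform convexity inequality of~\cite{bcl} states that $\|x+h\|_p^2+\|x-h\|_p^2\ge2\|x\|_p^2+2(p-1)\|h\|_p^2$ for $1\le p\le2$. It gives
\[
\Delta_hr_J(x)\ge\beta(p-1)\|h_{J^c}\|_p^2-\|h\|_2^2 .
\]
We have $p-1\ge1/(2\Lambda)$. Since $2-2/p=1/\Lambda$, H\"older's inequality yields
\[
\beta\|h_{J^c}\|_p^2\ge\frac1{4q}\Bigl(\frac qn\Bigr)^{1/\Lambda}\|h_{J^c}\|_1^2\ge\frac{\|h_{J^c}\|_1^2}{4eq}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:det}
Let $t\ge1$ be an integer, and let $0<\sigma_-\le\sigma_+$ satisfy $\sigma_-\|x\|_2\le\|Ax\|_2\le\sigma_+\|x\|_2$ for all $x\in\Sigma_{s+t}$. Put $\kappa=\sigma_+/\sigma_-$ and suppose that
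\begin{equation}\label{eq:cond}
t\ge350\,\kappa^2q\Lambda,\qquad 0<\lambda\le\sigma_-^2/8 .
\end{equation}
Then the following statements hold:
\begin{enumerate}
\item[(a)] for every $b$, $\cH$ is $\lambda$-strongly convex on $\R^n$, and so has a unique minimizer $x^*(b)$;
\item[(b)] $x^*(A\bar x)=\bar x$ for every $\bar x\in\Sigma_{s,q}$;
\item[(c)] $\|x^*(b)-x^*(b')\|_2\le\|b-b'\|_2/\sqrt{2\lambda}$ for all $b,b'\in\R^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $h$ and $J$ with $|J|\le s$. As in~\cite{crt}, split $J^c$ into blocks $T_1,T_2,\dots$ of size $t$ (the last possibly smaller) in decreasing order of $|h_i|$. Then $\tau:=\sum_{i\ge2}\|h_{T_i}\|_2\le\|h_{J^c}\|_1/\sqrt t$ and $\sigma_-\|h_{J\cup T_1}\|_2\le\|Ah\|_2+\sigma_+\tau$. Hence $\|h\|_2\le\|Ah\|_2/\sigma_-+2\kappa\tau$. Squaring, and using \eqref{eq:cond} together with $128e<350$, we get
\[
\|h\|_2^2\le\frac{2\|Ah\|_2^2}{\sigma_-^2}+\frac{\|h_{J^c}\|_1^2}{16eq\Lambda}.
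\]
Let $\cH_J(x)=\frac12\|Ax-b\|_2^2+\lambda r_J(x)$. By Lemma~\ref{lem:pen}(c),
\[
\Delta_h\cH_J(x)\ge\|Ah\|_2^2+\lambda\Bigl(\|h\|_2^2-\frac{4\|Ah\|_2^2}{\sigma_-^2}\Bigr)\ge\frac12\|Ah\|_2^2+\lambda\|h\|_2^2 .
\]
The right side equals $\Delta_hQ(x)$ for $Q(x)=\frac14\|Ax\|_2^2+\frac\lambda2\|x\|_2^2$. Thus $\cH_J-Q$ is continuous and midpoint convex, hence convex. By Lemma~\ref{lem:pen}(a), $\cH-Q=\max_{|J|\le s}(\cH_J-Q)$ is convex. This proves (a), and it also gives
\begin{equation}\label{eq:growth}
\cH(x^*(b)+h)\ge\cH(x^*(b))+Q(h)\quad\text{for all }h.
\end{equation}

(b) Let $b=A\bar x$ and $S=\supp(\bar x)$. Then $\cH_S(\bar x+h)=O(\|h\|_2^2)$, so $\bar x$ is a stationary point of the convex function $\cH_S$, with value $0$. Lemma~\ref{lem:pen}(a),(b) now give $\cH\ge\cH_S\ge0=\cH(\bar x)$.

(c) Put $h=x^*(b')-x^*(b)$. Adding \eqref{eq:growth} for $(b,h)$ and for $(b',-h)$ gives
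\[
\tfrac12\|Ah\|_2^2+\lambda\|h\|_2^2\le\langle b'-b,Ah\rangle\le\tfrac12\|Ah\|_2^2+\tfrac12\|b'-b\|_2^2.\qedhere
\]
\end{proof}

\begin{remark}
The corresponding condition for BP has the form $t\gtrsim\kappa^2s$. In \eqref{eq:cond}, the condition number multiplies $q\Lambda$ in place of $s$. Taking $t=s$ shows that $\delta_{2s}\le1-700\Lambda/D$ suffices. In contrast, BP can fail with $\delta_{2s}$ arbitrarily close to $1/\sqrt2$~\cite{dg}, and it gains nothing from \eqref{eq:class} because its success depends only on the signed support. Note also that (b) holds for a fixed $\lambda>0$, so there is no shrinkage bias. With $\lambda=\sigma_-^2/8$ and $b=A\bar x+\xi$, parts (b) and (c) give $\|x^*(b)-\bar x\|_2\le2\|\xi\|_2/\sigma_-$ without knowledge of the noise level.
\end{remark}

\subsection{Gaussian sensing matrices}

We call $A\in\R^{m\times n}$ Gaussian if its entries are independent $\mathcal N(0,1/m)$ variables. Three standard facts will be used. In the first two, $G$ is an $m\times k$ matrix of independent standard normal entries, with $2\le k\le m$.
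\begin{enumerate}
\item[(G1)] $\PP\{\sigma_{\min}(G)\le\tau\}\le\bigl(e\sqrt m\,\tau/(m-k+1)\bigr)^{m-k+1}$ \cite[Prop.~A.3]{hmt}.
\item[(G2)] Each of the events $\sigma_{\max}(G)>\sqrt m+\sqrt k+\tau$ and $\sigma_{\min}(G)<\sqrt m-\sqrt k-\tau$ has probability at most $e^{-\tau^2/2}$~\cite{ds}.
\item[(G3)] Suppose that a compact set $\mathcal S$ of unit vectors cannot be covered by fewer than $K$ balls of radius $1/2$. Then a standard normal vector $g$ satisfies $\max_{v\in\mathcal S}\langle g,v\rangle\ge c\sqrt{\ln K}$ with probability at least $1-K^{-c}$, where $c>0$ is absolute. This is Sudakov's inequality combined with Gaussian concentration~\cite{ver}.
\end{enumerate}

\begin{lemma}\label{lem:sv}
Let $A$ be Gaussian, let $t\ge1$, and suppose $k=s+t<m$. Put $E=(kL+t)/(m-k)$. With probability at least $1-2e^{-t}$, one may take
\[
\sigma_-=\frac{m-k}{em}\,e^{-E},\qquad\sigma_+=2+\sqrt{2E}
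\]
in Theorem~\ref{thm:det}.
\end{lemma}

\begin{proof}
If $k>n$, append independent columns until there are $k$ of them. In either case there are at most $e^{kL}$ sets of $k$ columns. By (G1) and (G2), each set violates each of the two bounds with probability at most $e^{-E(m-k)}=e^{-kL-t}$.
\end{proof}

\begin{theorem}\label{thm:gauss}
For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $D\ge(2L)^{C_\eta}$, and let $A$ be Gaussian with $m\ge(1+\eta)m_*$. Then, with probability at least $1-2e^{-\eta s/4}$, all conclusions of Theorem~\ref{thm:det} hold for $\lambda=1/D$.
\end{theorem}

\begin{proof}
Take $t=\lceil\eta s/4\rceil$ and $k=s+t$. Since $s\ge D\ge2^{C_\eta}$, we have $t\le\eta s/3$ when $C_\eta$ is large. Consequently
\[
kL+t\le\Bigl(1+\frac{2\eta}3\Bigr)sL,\qquad m-k\ge(1+\eta)\frac{2sL}{\ln D},\qquad m-k\ge\frac{\eta m}3 .
\]
Thus $2E\le\vartheta\ln D$ with $\vartheta=(1+2\eta/3)/(1+\eta)<1$. The constants of Lemma~\ref{lem:sv} then satisfy $\sigma_-^2\ge(\eta/3e)^2D^{-\vartheta}$ and $\sigma_+^2\le8+2\ln D$. Since $\Lambda=L+\ln D$, both inequalities in \eqref{eq:cond} follow from
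\[
350\,(8+2\ln D)(L+\ln D)\le\frac\eta4\Bigl(\frac\eta{3e}\Bigr)^2D^{1-\vartheta}.
\]
This holds for large $C_\eta$, because $L\le D^{1/C_\eta}$ and $D\ge2^{C_\eta}$.
\end{proof}

\begin{remark}
The Lipschitz constant in Theorem~\ref{thm:gauss} is $\sqrt{D/2}$, although the signals may have dynamic range $2^D$ or more. A saving also occurs for smaller $D$. Taking $t=s$ in Lemma~\ref{lem:sv} shows that, for every $\epsilon>0$, any $m\ge4s+\epsilon sL$ suffices once $D\ge C'_\epsilon L$. This covers signals whose dynamic range is polynomial in $n/s$.
\end{remark}

A high dynamic range can also be created by the measurement device. The next result borrows the idea of power allocation from sparse superposition codes~\cite{jb}.

\begin{corollary}\label{cor:any}
Fix $\rho,\eta\in(0,1)$. Let $n$ be large, $\rho n\le s<n$, and $m\ge(1+\eta)s$, and let $A$ be Gaussian. There are $q$, $\lambda$ and a random positive diagonal matrix $W$, independent of $A$, with the following property. For each fixed $\bar x\in\Sigma_s$, with probability at least $1-e^{-cn}$, the function
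\[
\tfrac12\|AWx-b\|_2^2+\lambda r(Wx)
\]
is $c$-strongly convex for all $b$, its minimizer is $c^{-1}$-Lipschitz in $b$, and that minimizer is $\bar x$ when $b=AW\bar x$. Here $c>0$ depends only on $\rho$ and $\eta$.
\end{corollary}

\begin{proof}
We have $L\le L_0:=\ln(e/\rho)$. Choose a constant $D_0\ge(2L_0)^{C_{\eta/3}}$ with $2L_0/\ln D_0\le\eta/3$, and put $q=\lfloor s/D_0\rfloor$. Then $D_0\le D\le2D_0$ and $(1+\eta/3)m_*\le(1+\eta)s$, so Theorem~\ref{thm:gauss} applies to $A$ with $\lambda=1/D$.

Let $W_{ii}=2^{-\xi_i}$, where the $\xi_i$ are independent and uniform on $[0,8D]$, and put $z=W\bar x$. Fix $i\in\supp(\bar x)$ and condition on $\xi_i$. The other magnitudes $|z_j|$ fall in $(|z_i|/2,|z_i|]$ independently, each with probability at most $1/(8D)$. At least $q$ of them do so with probability at most $\binom sq(8D)^{-q}\le(e/8)^q\le e^{-q}$. Hence $z\in\Sigma_{s,q}$ with probability at least $1-se^{-q}$. It remains to change variables, using $\|W^{-1}\|\le2^{16D_0}$.
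\end{proof}

The constants in Corollary~\ref{cor:any} do not depend on $n$, but they deteriorate very quickly as $\eta\to0$.

\section{Optimality Theory for TDCEN}\label{sec:opt}

This section shows that $m_*$ cannot be lowered by any other symmetric penalty.

\begin{definition}
A symmetric function $R:\R^n\to\R$ is \emph{admissible} for $A$ if $\frac12\|Ax\|_2^2+R(x)$ is strongly convex with some positive modulus, and every $\bar x\in\Sigma_{s,q}$ minimizes $\frac12\|Ax-A\bar x\|_2^2+R(x)$.
\end{definition}

Under \eqref{eq:cond}, $\lambda r$ is admissible. If an admissible penalty exists, then $A$ is injective on $\Sigma_{s,q}$. This set contains an open subset of an $s$-dimensional subspace, so $m\ge s$.

\subsection{A deterministic obstruction}

A function is \emph{convex along} $h$ if it is convex on every line parallel to $h$; see~\cite{mp} for background on directional convexity. A symmetric function that is convex along $h$ is convex along every signed permutation of $h$. Put $q'=\lceil q/3\rceil$, so that $3q'-2\le q$. The second step of the next proof adapts pipage rounding~\cite{as}.

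\begin{lemma}\label{lem:liou}
Let $F:\R^N\to[0,\infty)$ be continuous and symmetric, with $F=0$ on $\Sigma_q$ and $F(y)\le C\|y\|_1^2$ for some $C$. Suppose that $F$ is convex along
\begin{enumerate}
\item[(a)] every vector of a subspace $V$ of codimension at most $N/4$, and
\item[(b)] a vector $u+d$, where $u\in\{0,\pm1\}^N$ has exactly $2j$ nonzero entries, $1\le j\le q'$, and $N\|d\|_2^2\le10^{-4}jq'$.
\end{enumerate}
Then $F\equiv0$.
\end{lemma}

\begin{proof}
Let $M(a)=\max_{\|z\|_1\le a}F(z)$. It suffices to prove $M(1)\le M(2)/5$. Indeed, applying this to the dilates of $F$ gives $M(a)\le5^{-i}M(2^ia)\le C(4/5)^ia^2\to0$. Write $M=M(2)$, which we may assume positive, and let $Y=\{y:\sqrt N\|y\|_2\le1/40\}$.

\emph{Step 1: $F(x+y)\le M/10$ whenever $x\in\Sigma_q$, $\|x\|_1\le1$ and $y\in Y$.}
Let $P$ be the orthogonal projector onto $V^\perp$. The average of $\|P\pi y\|_2^2$ over all signed permutations $\pi$ is $\operatorname{tr}(P)\|y\|_2^2/N\le\|y\|_2^2/4$. For a suitable $\pi$, the vector $h_0=\pi^{-1}(I-P)\pi y$ therefore satisfies $\|h_0\|_2\le\|y\|_2$ and $\|y-h_0\|_2\le\|y\|_2/2$, and $F$ is convex along it. Repeating the argument on the remainder gives $y=\sum_{i\ge0}h_i$, where $F$ is convex along each $h_i$ and
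\[
\sum_i\|h_i\|_1\le2\sqrt N\|y\|_2\le\frac1{20}.
\]
Put $z_i=x+\sum_{l<i}h_l$. If $h_i\ne0$, the segment from $z_i$ to $z_i+h_i/(2\|h_i\|_1)$ contains $z_{i+1}$ and lies in the $\ell_1$ ball of radius $2$. Convexity and $F\ge0$ give $F(z_{i+1})\le F(z_i)+2M\|h_i\|_1$. Summing over $i$, and using $F(x)=0$ and continuity, proves the claim.

\emph{Step 2: rounding.}
Fix $x^0$ with $\|x^0\|_1\le1$. By symmetry we may take $x^0\ge0$. Let $X$ be the compact set of all $x\ge0$ with $\sum_ix_i=\sum_ix_i^0$ such that $x_i=x^0_i$ when $x_i^0\ge1/q'$, and $x_i\le1/q'$ otherwise. On $X$ we have $\|x\|_2^2-\|x^0\|_2^2\le1/q'$. Let $(x,y)$ maximize
\[
\Psi(x,y)=F(x+y)+\frac{Mq'}{10}\bigl(\|x\|_2^2-\|x^0\|_2^2\bigr)-1600MN\|y\|_2^2
\]
over $X\times Y$. If $y$ is on the boundary of $Y$, then $\Psi(x,y)\le M+M/10-M=M/10$.

Now let $y$ be interior. Suppose that $2j$ coordinates of $x$ lie in $(0,1/q')$. Choose a signed permutation $\pi$ such that $\pi u$ is supported on them and has sum zero. Then $(x+\tau\pi u,\,y+\tau\pi d)\in X\times Y$ for small $|\tau|$. Along this line the term $F$ is convex by (b), and the coefficient of $\tau^2$ in the other two terms is at least $Mjq'(0.2-0.16)>0$. This contradicts maximality.

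Hence at most $2q'-1$ coordinates of $x$ lie in $(0,1/q')$. If there are none, then $\|x\|_0\le q'$. Otherwise at most $q'-1$ coordinates are $1/q'$ or larger, and $\|x\|_0\le3q'-2$. In both cases $x\in\Sigma_q$, and Step 1 gives $\Psi(x,y)\le M/5$.

It follows that $F(x^0)=\Psi(x^0,0)\le M/5$.
\end{proof}

The next lemma sends $s-q$ entries of the signal to infinity. In the limit, a kernel vector may move these entries at no cost.

\begin{lemma}\label{lem:obs}
Let $q<s$ and $N:=n-s+q\ge4m$. Suppose that $\ker A$ contains a vector $w+u+d$ such that, for some $1\le j\le q'$,
\begin{equation}\label{eq:obs}
\|w\|_0\le s-q,\quad u\in\{0,\pm1\}^n,\quad\|u\|_0=2j,\quad\supp(w)\cap\supp(u)=\emptyset,\quad n\|d\|_2^2\le10^{-4}jq'.
\end{equation}
Then no penalty is admissible for $A$.
\end{lemma}

\begin{proof}
Let $R$ be admissible with modulus $\mu>0$, normalized so that $R(0)=0$. For $x,x'\in\Sigma_{s,q}$, minimality gives $|R(x)-R(x')|\le\frac12\|A(x-x')\|_2^2$. Thus $R$ has zero derivative along each ray of the cone $\Sigma_{s,q}$, and so $R=0$ on $\Sigma_{s,q}$.

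Write points of $\R^n$ as $(z,y)\in\R^{s-q}\times\R^N$. For $T>0$ let $U_T=\{z:z_1\ge T,\ z_{i+1}\ge2z_i+T\text{ for all }i\}$. These sets decrease with $T$, so we may define
\[
F_0(y)=\lim_{T\to\infty}\ \sup_{z\in U_T}R(z,y).
\]
The function $F_0$ is symmetric. If $y\in\Sigma_q$, $T\ge2\|y\|_\infty$ and $z\in U_T$, then $(z,y)\in\Sigma_{s,q}$. Hence $F_0=0$ on $\Sigma_q$.

Next we show that
\begin{equation}\label{eq:F0}
\frac\mu2\|y\|_2^2-\frac12\|A(0,y)\|_2^2\le F_0(y)\le\frac12\|A\|^2\|y\|_1^2 .
\end{equation}
The left inequality is the quadratic growth of the objective around its minimizer $\bar x=(z,0)$. For the right one, $R(z,\cdot)+\frac12\|A\|^2\|\cdot\|_2^2$ is convex, and $y$ is a convex combination of the $1$-sparse vectors $\pm\|y\|_1e_i$, at which $R(z,\cdot)$ vanishes for large $T$. The same convexity passes to the supremum and the limit. So $F_0+\frac12\|A\|^2\|\cdot\|_2^2$ is finite and convex, and $F_0$ is continuous.

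Suppose that $(a,h)$ is a signed permutation of a vector in $\ker A$. Then $R$ is convex along $(a,h)$, so
\[
2R(z,y)\le R(z+a,y+h)+R(z-a,y-h).
\]
Since $z\in U_T$ implies $z\pm a\in U_{T-3\|a\|_\infty}$, we get $\Delta_hF_0\ge0$. The same holds for all multiples of $h$, so $F_0$ is convex along $h$.

This applies to every $h$ in $V=\{y:A(0,y)=0\}$, a subspace of codimension at most $m\le N/4$. It also applies to $w+u+d$, after a permutation that places $\supp(w)$ among the first $s-q$ coordinates and $\supp(u)$ among the last $N$. Such a permutation exists because $2j\le q+1\le N$. Thus $F=\max(F_0,0)$ satisfies the hypotheses of Lemma~\ref{lem:liou}, and $F_0\le0$ everywhere. But \eqref{eq:F0} gives $F_0>0$ on $V\setminus\{0\}$, a contradiction.
\end{proof}

\subsection{Nearly sparse kernel vectors}

We now produce vectors satisfying \eqref{eq:obs}. In this subsection $\eta\in(0,1)$ is fixed, and limits are taken along a sequence of parameters with
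\begin{equation}\label{eq:seq}
\frac{\ln D}{\ln(2L)}\to\infty,\qquad s\le m\le(1-\eta)m_* .
\end{equation}
The first condition gives $D\to\infty$. The second gives $2L\ge\eta\ln D$, so $L\to\infty$ as well. Consequently
\begin{equation}\label{eq:cons}
k:=s-q\sim s\to\infty,\qquad m=o(sL),\qquad sL=o(n).
\end{equation}
Below, $C$ denotes absolute constants. The first lemma uses the second moment of a negatively spiked Wishart model, a computation of the kind made in~\cite{pwbm}.

\begin{lemma}\label{lem:second}
Assume \eqref{eq:seq} and let $A$ be Gaussian. With probability tending to one, $\ker A$ contains a vector satisfying \eqref{eq:obs} with $j=1$.
\end{lemma}

\begin{proof}
Rescale $A$ to have standard normal entries. Take $u=e_1+e_2$ and $y=Au$. Among the other columns, fix $k$ disjoint blocks of size $B=\lfloor n/(3s)\rfloor$ and a further disjoint set $K$ of size $\lceil n/2\rceil$. Note that $\ln B\sim L$.

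Condition on $y$, and rotate $\R^m$ so that $y$ is a positive multiple of the first basis vector. On the columns of the blocks, let $g$ be the first row of $A$ and let $G$ consist of the other $m-1$ rows. Then $g$ and $G$ are independent and standard normal.

Put $\epsilon=(L\sqrt D)^{-1}$, so that $\ln(1/\epsilon)\sim\frac12\ln D$. Once $q\le\eta s$, \eqref{eq:seq} gives $m-k\le(1-\eta)2sL/\ln D$. Therefore
\begin{equation}\label{eq:budget}
\epsilon^{-(m-k)}\le e^{(1-\eta+o(1))sL}.
\end{equation}

\emph{Step 1: a random measure.}
Choose one position uniformly in each block. Place there independent values $a_1,\dots,a_k$, uniform on $[-2,-1]\cup[1,2]$, and normalize to a unit vector $v$. Let $\nu$ be the law of $v$, and define
\[
Z(v)=(1+\epsilon^{-2})^{(m-1)/2}\exp\bigl(-\|Gv\|_2^2/(2\epsilon^2)\bigr).
\]
For unit vectors $v,v'$ with $\rho=\langle v,v'\rangle$, Gaussian integration gives
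\[
\E_GZ(v)=1,\qquad\E_GZ(v)Z(v')=\Gamma(\rho):=\Bigl(1-\frac{\rho^2}{(1+\epsilon^2)^2}\Bigr)^{-(m-1)/2}.
\]
Let $v,v'$ be independent with law $\nu$, and let $l\sim\mathrm{Bin}(k,1/B)$ be the number of blocks in which their positions agree. Their nonzero magnitudes lie between $1/(2\sqrt k)$ and $2/\sqrt k$, so
\begin{equation}\label{eq:overlap}
|\rho|\le\frac{4l}k,\qquad1-\rho^2\ge\frac{k-l}{4k}.
\end{equation}

\emph{Step 2: small overlaps.}
For $|\rho|<1/2$ we have $\Gamma(\rho)\le e^{m\rho^2}$. Given the positions and magnitudes, $\rho$ is a sum of independent signs with variance at most $16l/k^2$. If $l\le l_0:=k^2/(64m)$, the conditional expectation of $e^{m\rho^2}$ is therefore at most
\[
(1-32ml/k^2)^{-1/2}\le1+32ml/k^2 .
\]
These values of $l$ contribute at most $1+32m/(kB)=1+o(1)$.

If $l>l_0$ and $|\rho|<1/2$, then $m\rho^2\le2ml/k$ by \eqref{eq:overlap}. Each such value of $l$ has probability at most $(ek/(lB))^l\le(64em/(kB))^l$. These values contribute at most
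\[
\sum_{l\ge1}\Bigl(\frac{64em}{kB}\,e^{2m/k}\Bigr)^l=o(1),
\]
because $m/k=o(\ln B)$. Thus
\begin{equation}\label{eq:small}
\E\bigl[\Gamma(\rho)\,\mathbf 1\{|\rho|<1/2\}\bigr]\le1+o(1).
\end{equation}

\emph{Step 3: large overlaps.}
If $|\rho|\ge1/2$, then $l\ge k/8$. We use the bound $\PP\{l\ge l_1\}\le2^kB^{-l_1}$. By \eqref{eq:overlap}, the range $k/8\le l\le(1-\eta/2)k$ contributes at most
\[
2^kB^{-k/8}(8/\eta)^{m/2}=e^{-(1/8-o(1))sL}.
\]
For the remaining range, let $\zeta$ be the sine of the angle between $(|a_i|)_i$ and $(|a_i'|)_i$. These two vectors are uniform on $[1,2]^k$ and independent of $l$. Since $\rho^2\le1-\zeta^2$, we have $\Gamma(\rho)\le\max(\zeta,\epsilon/2)^{-(m-1)}$.

Given the first vector, the event $\zeta\le\tau$ confines the second to a cylinder of length $2\sqrt k$ and radius $2\tau\sqrt k$. Hence $\PP\{\zeta\le\tau\}\le C^k\tau^{k-1}$. Splitting dyadically and using $m-k\ge1$, we obtain
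\[
\E\max(\zeta,\epsilon/2)^{-(m-1)}\le\sum_{i\ge0}(2^{i-1}\epsilon)^{-(m-1)}C^k(2^i\epsilon)^{k-1}\le2^mC^k\epsilon^{-(m-k)} .
\]
Multiply this by $\PP\{l>(1-\eta/2)k\}\le2^kB^{-(1-\eta/2)k}$. By \eqref{eq:cons} and \eqref{eq:budget}, the product is at most $e^{-(\eta/2-o(1))sL}$. Since $L\to\infty$, eventually
\begin{equation}\label{eq:large}
\E\bigl[\Gamma(\rho)\,\mathbf 1\{|\rho|\ge1/2\}\bigr]\le e^{-3s}.
\end{equation}

\emph{Step 4: many approximate solutions.}
Let $\omega(dv)=Z(v)\nu(dv)$. Its total mass has mean $1$, and its variance tends to $0$ by \eqref{eq:small} and \eqref{eq:large}. Put
\[
\mathcal S=\{v\in\supp(\nu):\|Gv\|_2\le2\epsilon\sqrt m\}.
\]
Weighting by $Z(v)$ turns $Gv$ into a centered normal vector with covariance at most $\epsilon^2I$. Hence $\E\,\omega(\mathcal S^c)\le\PP\{\chi^2_{m-1}>4m\}\to0$. By Markov's inequality and \eqref{eq:large}, with probability tending to one,
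\[
\omega(\mathcal S)\ge\tfrac12,\qquad(\omega\otimes\omega)\{\rho\ge\tfrac12\}\le e^{-2s}.
\]
Two unit vectors in a ball of radius $1/2$ have $\rho\ge1/2$, so each such ball has $\omega$-mass at most $e^{-s}$. Covering $\mathcal S$ thus takes at least $e^s/2$ balls. The row $g$ is independent of $\mathcal S$. By (G3), with probability tending to one, some $v\in\mathcal S$ has $\langle g,v\rangle\ge\sqrt s/C$.

\emph{Step 5: an exact kernel vector.}
With probability tending to one, $\|y\|_2\le2\sqrt m$. By (G2) and $m=o(n)$, we may also assume that all $m$ singular values of $A_K$ are at least $\sqrt n/2$.

Put $w=-\|y\|_2\,v/\langle g,v\rangle$, which has $k=s-q$ nonzero entries. The first coordinate of $y+Aw$ vanishes, so $\|y+Aw\|_2\le C\epsilon m/\sqrt s$. There is therefore a vector $d$ supported on $K$ with $Ad=-(y+Aw)$ and
\[
n\|d\|_2^2\le\frac{C\epsilon^2m^2}{s}=Cq\Bigl(\frac m{sL}\Bigr)^2=o(q).
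\]
The vector $w+u+d$ lies in $\ker A$ and eventually satisfies \eqref{eq:obs}.
\end{proof}

\begin{lemma}\label{lem:pigeon}
Assume \eqref{eq:seq} and $m\le m_*/6$. Then eventually the kernel of every $A\in\R^{m\times n}$ contains a vector satisfying \eqref{eq:obs} with $j=q'$.
\end{lemma}

\begin{proof}
From $s\le m\le m_*/6$ we get $m\le0.4\,sL/\ln D$. Let $P$ be the orthogonal projector onto the row space of $A$. Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k_0=\lfloor k/2\rfloor$ nonzero entries. Then $|\mathcal V|\ge(n/k_0)^{k_0}=e^{(1/2-o(1))sL}$.

The average of $\|Pv\|_2^2$ over $\mathcal V$ is at most $k_0m/n$. So at least half of the vectors have $\|Pv\|_2\le\varrho:=\sqrt{sm/n}$. Put $\epsilon=1/(LD)$. The ball of radius $\varrho$ in the row space is covered by $(3/\epsilon)^m\le e^{(0.4+o(1))sL}$ balls of radius $\epsilon\varrho$. One of them contains the projections of at least $e^{(0.1-o(1))sL}$ vectors of $\mathcal V$.

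Fix one such vector $v$. At most $4^{k_0}(en/q)^q=e^{o(sL)}$ vectors $v'\in\mathcal V$ have $|\supp(v')\setminus\supp(v)|<q'$. We can therefore find $v'$, with projection in the same ball, such that $z=v-v'$ has at least $2q'$ entries equal to $\pm1$. Let $u$ consist of $2q'$ of these entries, and put $w=z-u$ and $d=-Pz$. Then $w+u+d\in\ker A$, $\|w\|_0\le s-q$, and
\[
n\|d\|_2^2\le4\epsilon^2sm=\frac{4q^2m}{sL^2}=o(q^2).\qedhere
\]
\end{proof}

\subsection{The sharp threshold}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following statements hold whenever $D\ge(2L)^{C_\eta}$:
\begin{enumerate}
\item[(a)] if $A$ is Gaussian and $m\le(1-\eta)m_*$, then with probability at least $1-\eta$ no penalty is admissible for $A$;
\item[(b)] if $m\le m_*/6$, then no penalty is admissible for any $A\in\R^{m\times n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
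If either statement failed for every value of $C_\eta$, there would be a sequence of counterexamples with $\ln D/\ln(2L)\to\infty$. Admissibility forces $m\ge s$, so this sequence satisfies \eqref{eq:seq}; in case (b) we use \eqref{eq:seq} with $\eta=1/2$. By \eqref{eq:cons}, eventually $q<s$ and $n-s+q\ge4m$. Lemma~\ref{lem:obs} then gives a contradiction, together with Lemma~\ref{lem:second} in case (a) and with Lemma~\ref{lem:pigeon} in case (b).
\end{proof}

\begin{remark}
Theorems~\ref{thm:gauss} and~\ref{thm:lower} locate the transition at $(1+o(1))m_*$ whenever $\ln D/\ln(2L)\to\infty$. Both proofs compare the same two quantities. One is $\exp(-sL/(m-s))$, the distance from linear dependence that the worst $s$ columns attain. The other is $\sqrt{q/s}$. Equating them gives \eqref{eq:mstar}.
\end{remark}

For comparison, we record that convex penalties cannot use the dynamic range at all. The statement is in the spirit of~\cite{dt,wwm,cm}, and we include a short proof.

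\begin{proposition}\label{prop:cvx}
Fix $\eta\in(0,1)$. Let $n/s\to\infty$, let $\bar x$ be deterministic with exactly $s$ nonzero entries, and let $A$ be Gaussian with $m\le(2-\eta)sL$. With probability tending to one, there is $z\ne\bar x$ such that $Az=A\bar x$ and $f(z)\le f(\bar x)$ for every symmetric convex function $f$.
\end{proposition}

\begin{proof}
Adding rows shrinks the kernel, so we may take $m=\lfloor(2-\eta)sL\rfloor$. Rescale $A$ to have standard normal entries, and put $y=A\operatorname{sign}(\bar x)$. All estimates below hold with probability tending to one. First, $\|y\|_2^2=(1+o(1))ms$.

Rotate $y$ onto the positive first axis, and let $g$ be the first row of $A$ outside $\supp(\bar x)$. Let $T$ index its $N=\lceil sL^2\rceil$ largest magnitudes. The number of indices with $g_i^2\ge(2-\eta/2)L$ is binomial with mean $se^{(\eta/4-o(1))L}\gg N$. Hence $\|g_T\|_2^2\ge(2-\eta/2)LN$.

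Let $\tilde g$ be the projection of $g_T$ onto the kernel of the other $m-1$ rows of $A_T$. Those rows are independent of $g$ and $m=o(N)$, so $\|\tilde g\|_2^2=(1-o(1))\|g_T\|_2^2$. The vector $d=\|y\|_2\,\tilde g/\|\tilde g\|_2^2$, supported on $T$, satisfies $Ad=y$ and
\[
\|d\|_1^2\le N\|y\|_2^2/\|\tilde g\|_2^2\le s^2 .
\]
Put $z=\bar x+\tau(d-\operatorname{sign}(\bar x))$ with $\tau>0$ small. Then $Az=A\bar x$, and $\sum_{i\le j}z_{[i]}\le\sum_{i\le j}\bar x_{[i]}$ for all $j$. These inequalities say that $z$ lies in the convex hull of the signed permutations of $\bar x$~\cite{moa}. Therefore $f(z)\le f(\bar x)$.
\end{proof}

\section{DC Algorithm}\label{sec:dca}

By Lemma~\ref{lem:pen}(a), the objective in \eqref{eq:model} has the DC decomposition
\[
\cH(x)=g(x)-\frac\lambda2\|x\|_2^2,\qquad
g(x)=\frac12\|Ax-b\|_2^2+\frac\lambda2\max_{|J|\le s}\bigl(\|x_J\|_2^2+\beta\|x_{J^c}\|_p^2\bigr).
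\]
The function $g$ is convex and coercive for every $A$. A maximizing set $J$ is found by sorting $x$ and comparing $s+1$ candidates. The value and a subgradient of the second term therefore cost $O(n\log n)$ operations. DCA~\cite{dca} takes the form
\begin{equation}\label{eq:dca}
x^{k+1}\in\arg\min_{x\in\R^n}\ g(x)-\lambda\langle x^k,x\rangle .
\end{equation}

\begin{theorem}\label{thm:dca}
Under the assumptions of Theorem~\ref{thm:det}, for every $b$ and every starting point $x^0$, the iterates \eqref{eq:dca} satisfy
\[
\|x^k-x^*(b)\|_2\le2^{-k}\|x^0-x^*(b)\|_2 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:det}(a), $g$ is $2\lambda$-strongly convex. Write $x^*=x^*(b)$. The optimality conditions are $\lambda x^k\in\partial g(x^{k+1})$ and $\lambda x^*\in\partial g(x^*)$. Strong monotonicity of $\partial g$ gives
\[
2\lambda\|x^{k+1}-x^*\|_2^2\le\lambda\langle x^k-x^*,x^{k+1}-x^*\rangle,
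\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The point that the algorithm finds is thus the point to which the recovery theory applies, and no warm start is needed.

\section{Conclusion}\label{sec:con}

On signals of high dynamic range, a nonconvex penalty can save an unbounded factor in measurements while the objective keeps the strong convexity of the Elastic Net. When $s/q$ grows faster than every power of $2\ln(en/s)$, the exact Gaussian threshold for strongly convex least squares with a symmetric penalty that is exact on $\Sigma_{s,q}$ is
\[
(1+o(1))\Bigl(s+\frac{2s\ln(en/s)}{\ln(s/q)}\Bigr).
\]
TDCEN attains it, and no other sensing matrix lowers it by more than a constant factor.

The results have limits. For a Gaussian matrix without rescaled columns, they give no saving when $q$ is comparable to $s$. Theorem~\ref{thm:lower} does not constrain nonsymmetric penalties, objectives that are convex but not strongly convex, or other algorithms. The constants have not been optimized, and we make no claim about performance at small problem sizes. An analogue for low-rank matrices with decaying singular values remains open.

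\end{document}
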